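\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{a4wide}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\F}{{\mathcal F}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\cN}{{\mathcal N}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\x}{{\mathbf x}}
\newcommand{\z}{{\mathbf z}}
\newcommand{\T}{{\mathbf T}}
\newcommand{\E}{{\rm E}}
\newcommand{\ii}{{\rm i}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\BB}{{\mathbb B}}
\newcommand{\XX}{{\mathbb X}}
\newcommand{\Cbar}{\overline{\CC^+}}
\newcommand{\tR}{\widetilde R}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\Log}{Log}
\renewcommand{\Im}{\operatorname{Im}}
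\renewcommand{\Re}{\operatorname{Re}}

\title{\large\bf On a Donsker theorem for the sample eigenvalue distribution\\ of a high-dimensional mixture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a high-dimensional scale mixture with a spherical covariance matrix, a bounded mixing variable and finite fourth moments, Li and Yao proved that analytic linear statistics of the sample eigenvalues are asymptotically normal at the rate $\sqrt n$. This paper shows that the eigenvalue distribution function itself satisfies a central limit theorem, in the supremum norm. The limit is a continuous Gaussian process, namely the Poisson integral of a Brownian bridge along an explicit curve. The shape matrix need not be spherical or bounded, the mixing variable needs no moment, and no regularity is imposed on the limiting spectrum. For independent coordinates, the fourth moment is replaced by the condition $t^3P(|z_{11}|>t)\to0$, which is shown to be necessary already for bounded mixing variables and spherical shapes. As applications we obtain a CLT for all test functions of bounded variation and a Kolmogorov--Smirnov test for the fit of a mixture.
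\end{abstract}

\section{Introduction}\label{sec:intro}

A random vector $\x\in\RR^p$ is called a \emph{scale mixture} when
\begin{equation}\label{model}
\x=w\T_p\z ,
\end{equation}
with a scalar random variable $w$, a non-random positive definite matrix $\T_p$, and a random vector $\z$ independent of $w$ such that $\E(\z\z')=I_p$. The family contains the centered normal mixtures with proportional component covariance matrices, the multivariate $t$ distributions and the elliptical distributions. Given a sample $\x_i=w_i\T_p\z_i$, $1\le i\le n$, let $\lambda_1,\ldots,\lambda_p$ be the eigenvalues of
\[
B_n=\frac1n\sum_{i=1}^n\x_i\x_i',
\]
and let $F_n=p^{-1}\sum_j\delta_{\lambda_j}$ be their empirical spectral distribution (ESD). We write $c_n=p/n$, $G$ for the law of $w^2$, $G_n$ for the empirical law of $w_1^2,\ldots,w_n^2$, and $H_p$ for the ESD of $\T_p^2$. Measures are identified with their distribution functions.

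If $c_n\to c$ and $H_p\to H$, then $F_n$ has a deterministic limit $F^{c,G,H}$ \citep{Z06,EK09,CH14}. The fluctuations around it were studied by \citet{LY18} through the decomposition
\begin{equation}\label{decomp}
\F_n:=F_n-F^{c_n,G,H_p}=\underbrace{F_n-F^{c_n,G_n,H_p}}_{\F_{n1}}+\underbrace{F^{c_n,G_n,H_p}-F^{c_n,G,H_p}}_{\F_{n2}} .
\end{equation}
Their Theorems 2 and 3 and Proposition 1 show that $\sqrt n\int f\,d\F_n$ is asymptotically normal, and that $\F_{n1}$ only contributes a correction of order $1/n$ to $\int f\,d\F_n$. They assume that $f$ is analytic, $\T_p=I_p$, $G$ has compact support in $(0,\infty)$, and $\z$ has i.i.d.\ coordinates with a finite fourth moment.

Several related CLTs have appeared since. \citet{HLLZ19} treated elliptical populations whose radius is so concentrated that $G$ is asymptotically degenerate. Conditionally on the $w_i$, the matrix $B_n$ is a separable sample covariance matrix. CLTs for such matrices, which describe $\int f\,d\F_{n1}$, are due to \citet{BLP19}, \citet{LYZ21} and \citet{RHYC26}; see also \citet{HP26}. The theorem of \citet{RHYC26} assumes analytic test functions, bounded spectral norms and four moments. The $\sqrt n$ regime was obtained, for smooth test functions, by \citet{LL22} for sample covariance matrices with a random diagonal population and by \citet{JL20} for randomly deformed Wigner matrices.

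These results concern finitely many smooth statistics. They do not give the law of the number of eigenvalues in an interval, or that of the Kolmogorov distance $\|\F_n\|_\infty$. Without mixing, one does not expect a Donsker theorem at all: bulk eigenvalues of a complex Wishart matrix fluctuate on the scale $\sqrt{\log n}/n$, and distant ones are asymptotically independent on that scale \citep{Su06}. The main finding of this paper is that mixtures behave differently. We prove that
\begin{equation}\label{main-intro}
\sqrt n\,\F_n\xrightarrow{D}\XX\quad\text{in the supremum norm},\qquad
\XX(x)=\frac1{c\pi}\int\frac{\Im\omega(x)}{|t-\omega(x)|^2}\,\BB(G(t))\,dt ,
\end{equation}
where $\BB$ is a Brownian bridge and $\omega$ is a continuous curve in the closed upper half-plane. When $\omega(x)$ lies on the boundary, the integral is read as its boundary value. The convergence holds over the whole spectrum, including edges, gaps and the neighborhoods of $0$ and $\infty$. To our knowledge it is new even for a spherical mixture of two normal populations.

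The paper is organized as follows. Section~\ref{sec:main} states \eqref{main-intro} for every non-degenerate $G$ and every $H$ on $(0,\infty)$, identifies the exact tail condition on the coordinates of $\z$, and derives a CLT for test functions of bounded variation. This relaxes all four assumptions in the $\sqrt n$ CLT of \citet{LY18}; we do not study the limit law of their correction of order $1/n$. Section~\ref{sec:test} gives a goodness-of-fit test. Proofs are in Section~\ref{sec:proofs}.

\section{High-dimensional theory for the eigenvalue distribution of $B_n$}\label{sec:main}

\subsection{The limiting distribution and its boundary curve}

We say that $\z_1,\ldots,\z_n$ satisfy \emph{condition $V(\nu,\kappa)$}, with $\nu\ge1$ and $\kappa\ge0$, if they are independent and, for every real symmetric matrix $M$,
\begin{equation}\label{V}
\E(\z_i\z_i')=I_p,\qquad \Var(\z_i'M\z_i)\le\nu\tr M^2+\kappa\sum_{j=1}^pM_{jj}^2 .
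\end{equation}
Vectors with independent standardized coordinates satisfy \eqref{V} with $\nu=2$ and $\kappa=\max\E z_{ij}^4$. The uniform law on the sphere of radius $\sqrt p$ satisfies it with $\nu=2$ and $\kappa=0$. The asymptotic results use the following assumptions.

\medskip
\noindent\emph{Assumption} (a).\quad $n\to\infty$, and $p=p(n)$ is such that $c_n$ stays bounded.

\medskip
\noindent\emph{Assumption} (b).\quad The $w_i$ are i.i.d.\ and independent of the $\z_i$. The law $G$ of $w_1^2$ is a fixed probability measure on $(0,\infty)$ which is not a point mass.

\medskip
\noindent\emph{Assumption} (c).\quad One of the following holds.
\begin{itemize}
\item[(c1)] The coordinates $z_{ij}$ of the $\z_i$ are i.i.d.\ from a fixed law with mean $0$, variance $1$ and
\begin{equation}\label{tail}
\lim_{t\to\infty}t^3P(|z_{11}|>t)=0 .
\end{equation}
\item[(c2)] Condition $V(\nu_n,\kappa_n)$ holds with $\nu_n\log n+\kappa_n=o(\sqrt n)$.
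\end{itemize}

\noindent\emph{Assumption} (d).\quad $c_n\to c\in(0,\infty)$, and $H_p$ converges weakly to a probability measure $H$ on $(0,\infty)$.

\medskip
We recall the definition of $F^{c,G,H}$ for $c>0$ and probability measures $G,H$ on $(0,\infty)$; see \citet{Z06} and \citet[Proposition 1.1]{CH14}. For each $\zeta\in\CC^+$ the equation
\begin{equation}\label{lsd}
g=c\int\frac{s\,dH(s)}{s\,h_G(g)-\zeta},\qquad\text{where}\quad h_G(g)=\int\frac{t\,dG(t)}{1+tg},
\end{equation}
has a unique solution $g=g(\zeta)\in\CC^+$. The function
\begin{equation}\label{mF}
m_F(\zeta)=\int\frac{dH(s)}{s\,h_G(g(\zeta))-\zeta}
\end{equation}
is the Stieltjes transform $\int(\lambda-\zeta)^{-1}dF(\lambda)$ of a probability measure $F=F^{c,G,H}$ on $[0,\infty)$. When the $z_{ij}$ are i.i.d.\ and standardized, and $(c_n,G_n,H_p)\to(c,G,H)$, this measure is the almost sure weak limit of $F_n$.

Let $\Cbar=\CC^+\cup\RR\cup\{\infty\}$, with the topology of the Riemann sphere. For non-degenerate $G$, Lemma~\ref{lem:wolff} below shows that
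\begin{equation}\label{omega}
\omega^{c,G,H}(x)=\lim_{\eta\downarrow0}\frac{-1}{g(x+\ii\eta)}\in\Cbar
\end{equation}
exists for all $x>0$, extends continuously to $x\in[0,\infty]$, and is never an atom of $G$. We abbreviate $\omega(x)=\omega^{c,G,H}(x)$ and $\omega_n(x)=\omega^{c_n,G,H_p}(x)$. In the spherical case $H=\delta_1$ one has $g=cm_F$, so $\omega(x)\in\CC^+$ exactly where the limiting density is positive.

For $\omega\in\CC^+$, let $\Pi_\omega(dt)=\pi^{-1}\Im\omega\,|t-\omega|^{-2}dt$. Put $\Pi_\omega=\delta_\omega$ for real $\omega$, and $\Pi_\infty=0$. The \emph{Poisson integral} of a bounded Borel function $f$ on $\RR$ with $f(\pm\infty)=0$ is
\[
\cP f(\omega)=\int f\,d\Pi_\omega,\qquad\omega\in\Cbar .
\]
It is bounded by $\|f\|_\infty$, and it is continuous at every point of $\Cbar$ other than the discontinuity points of $f$.

\subsection{Functional CLT for the eigenvalue distribution}

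We treat the two terms of \eqref{decomp} in turn. The first theorem shows that $\F_{n1}$ is uniformly negligible. Throughout, $\ell=\log(1+\min(p,n))$.

\begin{theorem}\label{th1}
\begin{itemize}
\item[1)] There is an absolute constant $C$ with the following property. For all $p$, $n$, $\T_p$ and all non-random $w_i\ne0$, condition $V(\nu,\kappa)$ implies
\[
P\big(p\|\F_{n1}\|_\infty>C(\nu\ell+\kappa+s)\big)\le e^{-s},\qquad s\ge0 .
\]
\item[2)] Under Assumptions (a)--(c), $p\|\F_{n1}\|_\infty=o_P(\sqrt n)$.
\end{itemize}
\end{theorem}

Estimates of this kind are usually derived from local laws, such as those of \citet{KY17}, \citet{Y19} and \citet{FMPW26}. These require bounded population spectra and regularity of the limiting density, which are not available here. We give a direct proof instead.

The second theorem describes how $F^{c,G,H}$ depends on the mixing distribution.

\begin{theorem}\label{th2}
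\begin{itemize}
\item[1)] Let $G,G',H$ be probability measures on $(0,\infty)$, with $G$ non-degenerate, and let $G_\theta=(1-\theta)G+\theta G'$. For all $c>0$ and $x>0$,
\begin{equation}\label{exact}
F^{c,G',H}(x)-F^{c,G,H}(x)=\frac1c\int_0^1\cP(G'-G)\big(\omega^{c,G_\theta,H}(x)\big)\,d\theta .
\end{equation}
\item[2)] Suppose that Assumption (b) holds, and that either $c_n$ is bounded or $G$ is continuous. Then, as $n\to\infty$,
\[
\sup_{x>0}\big|p\,\F_{n2}(x)-n\,\cP(G_n-G)(\omega_n(x))\big|=o_P(\sqrt n).
\]
\end{itemize}
\end{theorem}

Formula \eqref{exact} refines the inequality $c\|F^{c,G',H}-F^{c,G,H}\|_\infty\le\|G'-G\|_\infty$, which is familiar from rank inequalities and from free convolution \citep{BV93}.

We now state the main result. Let $\BB$ be a standard Brownian bridge, and put
\[
\xi(x,t)=\Pi_{\omega(x)}\big((0,t)\big),\qquad x,t>0 .
\]
Since $\F_n$ is right-continuous and vanishes on $(-\infty,0)$, nothing is lost by viewing it in the space $\ell^\infty(0,\infty)$ of bounded functions with the supremum norm.

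\begin{theorem}\label{th3}
\begin{itemize}
\item[1)] Under Assumptions (a)--(c), for every sequence $(\T_p)$,
\begin{equation}\label{linear}
\sup_{x>0}\big|p\,\F_n(x)-n\,\cP(G_n-G)(\omega_n(x))\big|=o_P(\sqrt n).
\end{equation}
If $G$ is continuous and (b) and (c2) hold, then \eqref{linear} is valid for every sequence $p=p(n)$.
\item[2)] Under Assumptions (a)--(d),
\[
\sqrt n\,\F_n\xrightarrow{D}\XX\quad\text{in }\ell^\infty(0,\infty),\qquad \XX(x)=c^{-1}\cP(\BB\circ G)(\omega(x)).
\]
The process $\XX$ is centered Gaussian, its paths extend continuously to $[0,\infty]$, and
\begin{equation}\label{cov}
\Cov(\XX(x),\XX(y))=c^{-2}\Cov\big(\xi(x,w^2),\xi(y,w^2)\big).
\end{equation}
\end{itemize}
\end{theorem}

If $\omega(x)\in\CC^+$, then $\xi(x,t)=\pi^{-1}\Arg(1-t/\omega(x))$ is strictly increasing in $t$, so $\XX(x)$ has positive variance. The next theorem shows that \eqref{tail} cannot be weakened, even for the mixing distributions and shape matrices considered by \citet{LY18}.

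\begin{theorem}\label{th4}
Suppose that Assumptions (b) and (d) hold, and that $G$ and all $H_p$ are supported in a fixed interval $[a,b]\subset(0,\infty)$. Let the $z_{ij}$ be i.i.d.\ from a fixed law with mean $0$ and variance $1$. Then $\sqrt n\,\F_n$ converges in distribution in $\ell^\infty(0,\infty)$ to a centered Gaussian process if and only if \eqref{tail} holds.
\end{theorem}

The same tail condition was found by \citet{LPXZ24} in a different problem, the CLT for smooth linear statistics of sample correlation matrices.

The requirement $w\ne0$ cannot simply be dropped either. Let $\z$ be normal, $P(w=0)=1/2$ and $p=n/2$. Then $F^{c_n,G,H_p}(0)=0$ \citep[Proposition 2.2]{CH14}, while $pF_n(0)=(p-\#\{i:w_i\neq0\})^+$. So $\sqrt n\,\F_n(0)$ converges to the positive part of a normal variable.

\subsection{Application to linear spectral statistics}

Let $\mathcal V$ be the class of right-continuous functions on $[0,\infty)$ with total variation at most $1$. For $f\in\mathcal V$ put $f^*(t)=\int_{(0,\infty)}\xi(x,t)\,df(x)$.

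\begin{proposition}\label{prop:bv}
Under Assumptions (a)--(d), the process $\big(\sqrt n\int f\,d\F_n\big)_{f\in\mathcal V}$ converges in distribution in $\ell^\infty(\mathcal V)$ to the centered Gaussian process $\big(-\int\XX\,df\big)_{f\in\mathcal V}$. Its covariance at $(f_1,f_2)$ is $c^{-2}\Cov\big(f_1^*(w^2),f_2^*(w^2)\big)$.
\end{proposition}

This contains the $\sqrt n$ CLT of \citet{LY18}. Indeed, suppose that $\T_p=I_p$, $G([a,b])=1$ and $\E z_{11}^4<\infty$. With probability tending to one, all eigenvalues then lie in any given neighborhood of $[a(1-\sqrt c)^21_{\{c<1\}},\,b(1+\sqrt c)^2]$ \citep[Chapter 5]{BS10}. A function that is $C^1$ near this interval can therefore be replaced by one of bounded variation.

\section{Testing the fit of a high-dimensional mixture}\label{sec:test}

Consider the null hypothesis that the mixing distribution and the spectrum of $\T_p^2$ are a given pair $(G,H_p)$. The eigenvectors of $\T_p$ and the law of $\z$ are left unspecified. A natural statistic is
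\[
{\rm KS}_n=\frac p{\sqrt n}\,\big\|F_n-F^{c_n,G,H_p}\big\|_\infty .
\]

\begin{proposition}\label{prop:ks}
Suppose that the data satisfy Assumptions (a)--(c).
\begin{itemize}
\item[1)] Under the null hypothesis, for every $t>0$,
\[
\limsup_{n\to\infty}P({\rm KS}_n>t)\le P(\|\BB\|_\infty\ge t)=2\sum_{k\ge1}(-1)^{k-1}e^{-2k^2t^2}.
\]
If Assumption (d) also holds, then ${\rm KS}_n\xrightarrow{D}c\|\XX\|_\infty$.
\item[2)] If the true pair $(G',H_p')$ satisfies $pn^{-1/2}\|F^{c_n,G',H_p'}-F^{c_n,G,H_p}\|_\infty\to\infty$, then ${\rm KS}_n\to\infty$ in probability.
\end{itemize}
\end{proposition}

The classical Kolmogorov critical values thus give a test whose asymptotic level is at most the nominal one, whatever $G$ and $H_p$ are. The test applies to populations with no covariance matrix, such as the multivariate Cauchy distribution.

\section{Proofs}\label{sec:proofs}

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The branches $\Arg$ and $\Log$ are the principal ones.

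\subsection{Two lemmas on the limiting equation}

For a finite measure $\Lambda$ on $\CC^+\cup\RR$, put
\[
\psi_\Lambda(h)=\int\frac{\Lambda(da)}{h-a},\qquad h\in\CC^- .
\]
The function $h_G$ maps $\CC^+$ into $\CC^-$, and $\psi_\Lambda$ maps $\CC^-$ into $\CC^+$ unless $\Lambda=0$. Let $\Lambda_\zeta$ be the image of $cH$ under $s\mapsto\zeta/s$. Then \eqref{lsd} reads $g=\psi_{\Lambda_\zeta}(h_G(g))$. In this subsection $G$ may be degenerate. The following bound is standard; compare \citet[Lemma 3.1]{CH14}.

\begin{lemma}\label{lem:apriori}
Let $\Lambda$ be a measure of mass $c$ on $\CC^+$. If $g\in\CC^+$, $h=h_G(g)$ and $g=\psi_\Lambda(h)$, then
\[
|(\psi_\Lambda\circ h_G)'(g)|<1\qquad\text{and}\qquad |gh|^2\le\int\Big|\frac{tg}{1+tg}\Big|^2dG(t)\le c .
\]
\end{lemma}

\begin{proof}
Put $\alpha=\int|h-a|^{-2}\Lambda(da)$ and $\beta=\int t^2|1+tg|^{-2}dG(t)$. Taking imaginary parts gives $\Im g>-\alpha\Im h=\alpha\beta\Im g$, so $\alpha\beta<1$. The derivative is at most $\alpha\beta$ in modulus. By the Cauchy--Schwarz inequality $|h|^2\le\beta$ and $|g|^2\le c\alpha$. Hence $|gh|^2\le|g|^2\beta\le c$.
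\end{proof}

By \eqref{lsd} and \eqref{mF}, $c(1+\zeta m_F(\zeta))=g\,h_G(g)$. Thus $|1+\zeta m_F(\zeta)|\le c^{-1/2}$. By Stieltjes inversion, $F=F^{c,G,H}$ has a density on $(0,\infty)$ bounded by $1/(\pi\sqrt c\,x)$, that is,
\begin{equation}\label{loglip}
|F(x)-F(y)|\le\frac{|\log(x/y)|}{\pi\sqrt c},\qquad x,y>0 .
\end{equation}
Also $F(0)\ge1-1/c$, because $B_n$ has rank at most $n$.

By Sylvester's law of inertia, the number of eigenvalues of $B_n$ above $x$ equals the number of positive eigenvalues of
\begin{equation}\label{additive}
\frac1n\sum_{i=1}^nw_i^2\z_i\z_i'-A,\qquad A=x\T_p^{-2}.
\end{equation}
We use the following theorem of \citet{MP67} and \citet[Theorem 1.1]{SB95}. Let $\Lambda$ be a measure of mass $c>0$ on $[0,\infty)$. Suppose that the $\z_i$ are standard normal, $c_n\to c$, $G_n\to G$, and the ESD of a non-random symmetric matrix $A$ converges weakly to $\Lambda/c$. Then the ESD of $n^{-1}\sum w_i^2\z_i\z_i'-A$ converges weakly, almost surely, to $\mu_{G,\Lambda}/c$. Here $\mu_{G,\Lambda}$ is a measure of mass $c$ whose Stieltjes transform $g$ at $\zeta\in\CC^+$ satisfies
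\begin{equation}\label{addeq}
g=\psi_\Lambda(h_G(g)-\zeta).
\end{equation}
The solution in $\CC^+$ is unique by Schwarz's lemma. Lemma~\ref{lem:apriori} applies to it, with $\Lambda$ translated by $\zeta$.

\begin{lemma}\label{lem:count}
Let $x>0$, $\Lambda=\Lambda_x$ and $\mu=\mu_{G,\Lambda}$. For $\eta>0$, let $g_\eta$ be the Stieltjes transform of $\mu$ at $\ii\eta$, and let $h_\eta=h_G(g_\eta)$. Then
\begin{equation}\label{mass}
\mu(\{0\})=0,\qquad\mu((0,\infty))=c\big(1-F^{c,G,H}(x)\big),
\end{equation}
and
\begin{equation}\label{potential}
\int\Arg(\ii\eta-\lambda)\,\mu(d\lambda)=\cA_G(\eta,g_\eta,h_\eta),
\end{equation}
where
\[
\cA_G(\eta,g,h)=\int\Arg(\ii\eta+a-h)\,\Lambda(da)+\int\Arg(1+tg)\,dG(t)-\Im(gh).
\]
\end{lemma}

\begin{proof}
Suppose $\mu(\{0\})>0$. Then $\Im g_\eta\ge\mu(\{0\})/\eta$, so $|h_\eta|\le1/\Im g_\eta\to0$ as $\eta\downarrow0$. Since $\Lambda(\{0\})=0$, dominated convergence gives
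\[
\eta|g_\eta|\le\int\frac{\eta\,\Lambda(da)}{|h_\eta-\ii\eta-a|}\to0,
\]
a contradiction. To get the second identity in \eqref{mass}, take a sequence of normal models with limits $(c,G,H)$ and pass to the limit in Sylvester's law. This is allowed because $\mu(\{0\})=0$ and, by \eqref{loglip}, $F^{c,G,H}$ is continuous at $x$.

On $(0,\infty)\times\CC^+\times\CC^-$ we may differentiate under the integrals:
\begin{equation}\label{dA}
d\cA_G=\Im\big\{(\psi_\Lambda(h-\ii\eta)-g)\,dh+(h_G(g)-h)\,dg-\ii\psi_\Lambda(h-\ii\eta)\,d\eta\big\}.
\end{equation}
The coefficients of $dh$ and $dg$ vanish at $(g_\eta,h_\eta)$. So both sides of \eqref{potential} have derivative $-\Re g_\eta$ in $\eta$. As $\eta\to\infty$ we have $g_\eta\sim\ii c/\eta$. Since $|tg/(1+tg)|\le|g|/\Im g$, dominated convergence gives $g_\eta h_\eta\to0$, and hence $h_\eta=o(\eta)$. Both sides of \eqref{potential} therefore tend to $c\pi/2$, and they are equal.
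\end{proof}

\subsection{A key lemma}

Let the $w_i\ne0$ be non-random, and put
\[
N(x)=p(1-F_n(x)),\qquad\cN(x)=p\big(1-F^{c_n,G_n,H_p}(x)\big).
\]

\begin{lemma}\label{lem:key}
There is an absolute constant $C_0$ such that, under $V(\nu,\kappa)$, for all $x>0$ and $K\ge C_0(\nu\ell+\kappa)$,
\[
P\big(|N(x)-\cN(x)|>C_0K\big)\le6e^{-K/C_0}.
\]
\end{lemma}

We add the observations one at a time and move the spectral parameter so as to cancel their mean effect. This method of characteristics goes back to \citet{MP67}. Its combination with martingales and stopping times follows the dynamical proofs of local laws by \citet{HL19} and \citet{SW19}. The last step uses a smoothing inequality of the type introduced by \citet{P63}.

\begin{proof}
The letter $C$ and the symbols $O(\cdot)$ refer to absolute constants. We may assume $2\le K<p$.

\medskip
\noindent\emph{Step 1. Choice of the spectral parameters.}
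Let $\tau_k=w_k^2/n$, $A=x\T_p^{-2}$ and $S_k=\sum_{i\le k}\tau_i\z_i\z_i'-A$. Then $N(x)$ is the number of positive eigenvalues of $S_n$. Apply Lemma~\ref{lem:count} to $(c_n,G_n,H_p)$, and let $\mu=n\mu_{G_n,\Lambda_x}$. This measure has mass $p$, it has no atom at $0$, and $\mu((0,\infty))=\cN(x)$.

The function $\eta\mapsto\int\eta^2(\lambda^2+\eta^2)^{-1}\mu(d\lambda)$ increases continuously from $0$ to $p$, so it takes the value $K$. Multiplying $x$ and all $w_k^2$ by one positive number dilates $\mu$ and changes neither $N(x)$ nor $\cN(x)$. We may therefore assume that the value $K$ is taken at $\eta=K$. In other words,
\[
m:=\int\frac{\mu(d\lambda)}{\lambda-\ii K}\qquad\text{satisfies}\qquad\Im m=1 .
\]
Define
\[
u_k=\frac{\tau_k}{1+\tau_km},\qquad d_k=|u_k|^2,\qquad\zeta_k=\ii K-\sum_{i>k}u_i,\qquad\eta_k=\Im\zeta_k,\qquad R_k=(S_k-\zeta_k)^{-1}.
\]
We have $\Im u_k=-d_k$. Hence $d_k\le1$ and $\eta_k=K+\sum_{i>k}d_i$. Equation \eqref{addeq} says exactly that $\tr R_0=m$. In particular $\eta_0=\eta_0\Im\tr R_0\le p$, and also $\eta_0\le K+n$. Put $\delta_k=d_k/\eta_{k-1}$, so that $\eta_k=(1-\delta_k)\eta_{k-1}$. Comparison with integrals gives
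\begin{equation}\label{sums}
\sum_{k=1}^n\delta_k\le\log\frac{\eta_0}K\le\ell,\qquad\sum_{k=1}^n\frac{d_k}{\eta_{k-1}^2}\le\frac1K .
\end{equation}
We follow the quantities
\[
e_k=\tr R_k-m,\qquad D_k=\eta_ke_k,\qquad P_k=\eta_k\sum_j|(R_k)_{jj}|^2,\qquad\Phi_k=\Im\tr\Log(\zeta_k-S_k).
\]
The error made in step $k$ will be measured by the predictable variable
\[
\gamma_k=\delta_k(\nu+\kappa P_{k-1})+d_k|e_{k-1}|^2\ \ge\ \delta_k .
\]
The matrices $R_k$ are complex symmetric, and $\sum_l|(R_k)_{lj}|^2=\Im(R_k)_{jj}/\eta_k$. Consequently $P_k\le\Im\tr R_k\le1+|e_k|$.

\medskip
\noindent\emph{Step 2. One increment of the resolvent.}
In Steps 2 and 3 we fix $k$ and work on the event $|e_{k-1}|\le1/4$. Here $\E_{k-1}$ denotes expectation given $\z_1,\ldots,\z_{k-1}$. We write $R,\eta,e,P$ for $R_{k-1},\eta_{k-1},e_{k-1},P_{k-1}$, and we drop the index $k$ from $\z,\tau,u,d,\delta,\gamma$.

Let $\tR=(S_{k-1}-\zeta_k)^{-1}$, so that $\tR-R=u\tR R$. Since $|u|\le1\le\eta/2$, we have $|\lambda-\zeta|\ge|\lambda-\zeta_{k-1}|/2$ for real $\lambda$ and all $\zeta$ on the segment $[\zeta_{k-1},\zeta_k]$. It follows that
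\begin{equation}\label{tRbounds}
\begin{gathered}
\|R\|_F^2\le\frac{1+|e|}\eta,\qquad\|\tR\|_F^2\le\frac8\eta,\qquad\|\tR\|\le\frac2\eta,\qquad\|\tR-R\|_1\le\frac4\eta,\\
\sum_l|\tR_{lj}|^2\le\frac{4|R_{jj}|}\eta,\qquad|\tR_{jj}|\le2|R_{jj}| .
\end{gathered}
\end{equation}
Put $q=\z'\tR\z$, $W=\tR\z\z'\tR$ and $v=u(q-m)$. Then $1+\tau q=(1+\tau m)(1+v)$. The Sherman--Morrison formula gives $R_k=\tR-Y$, where
\begin{equation}\label{Y}
Y=\frac{\tau W}{1+\tau q}=uW-vY,\qquad\|Y\|_1\le\frac1{\eta_k}\le\frac2\eta .
\end{equation}
The norm bound holds because $\|W\|_1=\|\tR\z\|^2=\Im q/\eta_k$.

Condition \eqref{V} extends to complex symmetric $M$ by separating real and imaginary parts. Together with \eqref{tRbounds} it yields
\begin{equation}\label{v}
\E_{k-1}v=u(\tr\tR-m),\qquad\E_{k-1}|v|^2\le C\gamma .
\end{equation}
Let $\Theta$ be a complex diagonal matrix with $\|\Theta\|\le1$ which depends only on $\z_1,\ldots,\z_{k-1}$. Put $M=\tR\Theta\tR$ and
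\[
y=u\tr\Theta(W-\tR^2)=u(\z'M\z-\tr M).
\]
By \eqref{tRbounds}, $\|M\|_F^2\le C/\eta^3$ and $|M_{jj}|\le4|R_{jj}|/\eta$. Therefore
\begin{equation}\label{y}
\E_{k-1}y=0,\qquad\E_{k-1}|y|^2\le C\gamma/\eta^2 .
\end{equation}
Now let $\Delta=R_k-R=u\tR^2-u^2\tR^2R-Y$. Using the identity in \eqref{Y} once, and then once more, we get
\begin{align}
\tr\Theta\Delta&=-y+v\tr\Theta Y-u^2\tr\Theta\tR^2R\label{exp1}\\
&=-y+vy+uv\tr\Theta\tR^2-v^2\tr\Theta Y-u^2\tr\Theta\tR^2R .\label{exp2}
\end{align}
By \eqref{tRbounds}, the last term in each line is $O(\delta/\eta)$, and
\[
u^2(\tr\tR-m)\tr\Theta\tR^2=u^2e\tr\Theta R^2+O(\delta/\eta).
\]
Take the second moment in \eqref{exp1} and the mean in \eqref{exp2}. With \eqref{Y}--\eqref{y} and the Cauchy--Schwarz inequality for the term $vy$, we obtain
\begin{equation}\label{onestep}
\|\Delta\|_1\le\frac C\eta,\qquad\E_{k-1}|\tr\Theta\Delta|^2\le\frac{C\gamma}{\eta^2},\qquad\E_{k-1}\tr\Theta\Delta=u^2e\tr\Theta R^2+O\Big(\frac\gamma\eta\Big).
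\end{equation}
Averaging the middle bound over all diagonal sign matrices $\Theta$ gives
\begin{equation}\label{diag}
\E_{k-1}\sum_j|\Delta_{jj}|^2\le C\gamma/\eta^2 .
\end{equation}

\medskip
\noindent\emph{Step 3. Three drift estimates.}
Let $L_k=(1+|D_k|^2)^{1/2}$. We claim that
\begin{align}
\E_{k-1}L_k&\le L_{k-1}+C\gamma_k,\label{dL}\\
\E_{k-1}(KP_k)&\le KP_{k-1}-\tfrac12K\delta_kP_{k-1}+C\gamma_k,\label{dP}\\
\E_{k-1}\Phi_k&=\Phi_{k-1}+\Arg(1+\tau_km)-\Im(u_km)+O(\gamma_k).\label{dPhi}
\end{align}
We also claim that each of $L_k$, $KP_k$ and $\Phi_k$ differs from its conditional mean by at most $C$, and has conditional variance at most $C\gamma_k$.

First, $D_k=(1-\delta)(D_{k-1}+\eta\tr\Delta)$. By \eqref{onestep} with $\Theta=I_p$, the variable $D_k$ is within $C$ of its conditional mean, its conditional variance is at most $C\gamma$, and
\[
\E_{k-1}D_k=(1-\delta)(1+u^2\tr R^2)D_{k-1}+O(\gamma).
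\]
The factor in front of $D_{k-1}$ has modulus at most $(1-\delta)(1+\delta+\delta|e|)\le1+\delta|e|$. Moreover $\delta|e||D_{k-1}|=d|e|^2\le\gamma$. Hence $|\E_{k-1}D_k|\le|D_{k-1}|+C\gamma$. The function $D\mapsto(1+|D|^2)^{1/2}$ on $\RR^2$ has gradient and Hessian of norm at most $1$. The claims for $L_k$ follow.

Next, take $\Theta=\eta\,{\rm diag}(\overline{R_{jj}})$, which has norm at most $1$. Then
\[
P_k=(1-\delta)\Big(P+2\Re\tr\Theta\Delta+\eta\sum_j|\Delta_{jj}|^2\Big).
\]
Since $|(R^2)_{jj}|\le|R_{jj}|/\eta$, we have $|\tr\Theta R^2|\le P/\eta$. By \eqref{onestep} and \eqref{diag},
\[
\E_{k-1}P_k\le(1-\delta)(1+2\delta|e|)P+C\gamma/\eta\le(1-\delta/2)P+C\gamma/\eta .
\]
The same bounds show that each of the two random terms in $P_k$ is at most $C/\eta$ in modulus and has conditional second moment at most $C\gamma/\eta^2$. As $K\le\eta$, the claims for $KP_k$ follow.

Finally, by Taylor's formula, replacing $\zeta_{k-1}$ by $\zeta_k$ changes $\Phi_{k-1}$ by $-\Im(u\tr\tR)+O(\delta)$. Adding $\tau\z\z'$ to $S_{k-1}$ then multiplies $\det(\zeta_k-S_{k-1})$ by $1+\tau q$. By continuity in $\tau$, this adds $\Arg(1+\tau q)\in[0,\pi)$. The difference $\Arg(1+\tau q)-\Arg(1+\tau m)$ lies in $(-\pi,\pi)$, so it equals $\Arg(1+v)$. For all complex $v\ne-1$,
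\[
|\Arg(1+v)|\le C|v|,\qquad|\Arg(1+v)-\Im v|\le C|v|^2 .
\]
The claims for $\Phi_k$ now follow from \eqref{v}, since the two terms containing $\tr\tR$ cancel.

\medskip
\noindent\emph{Step 4. Stopping.}
Let $\ep\in(0,1/4]$ be an absolute constant, to be chosen below; the constants $C$ do not depend on it. By taking $C_0$ large we may assume $\ep^2K\ge\nu\ell+4\kappa+1$. Put $V_k=\sum_{i\le k}\delta_iP_{i-1}$. Let $\sigma$ be the first $k$ such that $|D_k|>\ep K$ or $V_k>3$, and let $\sigma=n$ if there is none. Note that $D_0=V_0=0$ and $P_0\le1$.

For $1\le k\le\sigma$ we have $|e_{k-1}|\le\ep K/\eta_{k-1}\le1/4$, so Step 3 applies. Also $\delta_kP_{k-1}\le1$, so $V_\sigma\le4$. By \eqref{sums},
\begin{equation}\label{gammasum}
\sum_{k\le\sigma}\gamma_k\le\nu\ell+4\kappa+\ep^2K\le2\ep^2K .
\end{equation}
We use the inequality of \citet{F75}. If a martingale starts at $0$, has increments bounded by $b$ in modulus, and has total conditional variance at most $s$, then its final value exceeds $t$ in modulus with probability at most $2\exp\{-t^2/(2s+2bt)\}$. Apply it to the martingale parts of $L_k$, $KP_k$ and $\Phi_k$, stopped at $\sigma$. Outside an event of probability at most $6e^{-K/C_0}$, with $C_0$ large in terms of $\ep$, all three are at most $\ep K/2$ in modulus.

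On the remaining event, sum \eqref{dL} and \eqref{dP} over $k\le\sigma$. Using \eqref{gammasum} and $P_\sigma\ge0$, we get
\[
|D_\sigma|\le1+C\ep^2K+\ep K/2,\qquad V_\sigma\le2+C\ep^2+\ep .
\]
Choose $\ep$ with $(C+1)\ep\le1/2$. Then $|D_\sigma|\le\ep K$ and $V_\sigma\le3$. Hence $\sigma=n$, and
\begin{equation}\label{final1}
K|\tr R_n-m|\le\ep K .
\end{equation}
Summing \eqref{dPhi} and using \eqref{potential} multiplied by $n$, we also obtain
\begin{equation}\label{final2}
\Phi_n=\Phi_0+\sum_{k=1}^n\big\{\Arg(1+\tau_km)-\Im(u_km)\big\}+O(K)=\int\Arg(\ii K-\lambda)\,\mu(d\lambda)+O(K).
\end{equation}

\medskip
\noindent\emph{Step 5. Removing the smoothing.}
For every real $\lambda$,
\[
\Big|\pi1_{\{\lambda>0\}}-\Arg(\ii K-\lambda)-K\Re\frac1{\lambda-\ii K}\Big|\le CK\Im\frac1{\lambda-\ii K}.
\]
Indeed, with $\phi=\arctan(K/|\lambda|)\in(0,\pi/2]$, this reads $\phi-\sin\phi\cos\phi\le C\sin^2\phi$. Integrate the inequality against $\mu$, and against the eigenvalue counting measure of $S_n$. Since $\zeta_n=\ii K$, $\Im m=1$ and $\Im\tr R_n\le2$, we get
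\begin{align*}
\pi N(x)&=\Phi_n+K\Re\tr R_n+O(K),\\
\pi\cN(x)&=\int\Arg(\ii K-\lambda)\,\mu(d\lambda)+K\Re m+O(K).
\end{align*}
By \eqref{final1} and \eqref{final2}, $|N(x)-\cN(x)|\le CK$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Let $r=\min(p,n)$. The functions $N$ and $\cN$ are non-increasing and right-continuous on $[0,\infty)$, and they vanish at infinity. By Fatou's lemma, Lemma~\ref{lem:key} also holds at $x=0$. The function $\cN$ is continuous on $[0,\infty)$, and $\cN(0)\le r$. So at most $r$ points, the first being $0$, cut $[0,\infty)$ into intervals on each of which $\cN$ decreases by at most $1$. By monotonicity and a union bound,
\[
P\big(p\|\F_{n1}\|_\infty>C_0K+1\big)\le6re^{-K/C_0}.
\]
Taking $K=C_0(\nu\ell+\kappa+\log(6r)+s)$ proves part 1).

Under (c2), part 2) follows by conditioning on the $w_i$. Assume (c1). Put
\[
\hat z_{ij}=z_{ij}1_{\{|z_{ij}|\le\sqrt n\}},\qquad s_n^2=\Var\hat z_{11},\qquad\tilde z_{ij}=(\hat z_{ij}-\E\hat z_{11})/s_n .
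\]
Integrating the tail bound \eqref{tail} gives
\[
0\le1-s_n^2\le2\E z_{11}^21_{\{|z_{11}|>\sqrt n\}}=o(n^{-1/2}),\qquad\E\tilde z_{11}^4=o(\sqrt n).
\]
Let $Z$ and $\tilde Z$ be the $p\times n$ matrices with columns $\z_i$ and $\tilde\z_i$, and let $\tilde F_n$ be the ESD built from $\tilde Z$. By part 1), $p\|\tilde F_n-F^{c_n,G_n,H_p}\|_\infty=o_P(\sqrt n)$.

The rank of $Z-s_n\tilde Z$ is at most $1+\#\{(i,j):|z_{ij}|>\sqrt n\}$. This has mean $o(\sqrt n)$ by \eqref{tail} and Assumption (a). The rank inequality \citep[Theorem A.44]{BS10} therefore gives
\[
p\sup_x|F_n(x)-\tilde F_n(x/s_n^2)|\le{\rm rank}(Z-s_n\tilde Z)=o_P(\sqrt n).
\]
Finally, by \eqref{loglip},
\[
p\sup_x\big|F^{c_n,G_n,H_p}(x/s_n^2)-F^{c_n,G_n,H_p}(x)\big|\le\sqrt{np}\,|\log s_n^2|=o(\sqrt n).
\]
These three estimates prove part 2). \qed

\subsection{Continuity of the boundary curve}

Let $\cS$ consist of the holomorphic maps $\CC^-\to\CC^+$ together with the constant maps with value in $\RR\cup\{\infty\}$. By Montel's theorem and the open mapping theorem, $\cS$ is compact and metrizable for locally uniform convergence in the chordal metric
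\[
\chi(y,g)=\frac{|y-g|}{\sqrt{(1+|y|^2)(1+|g|^2)}} .
\]
The next lemma identifies the boundary values of $g$ as Denjoy--Wolff points. This viewpoint on subordination functions is due to \citet{BB07}. The continuity of Denjoy--Wolff points is a theorem of \citet{H41}; see also \citet{BBH22}. We include the short argument.

\begin{lemma}\label{lem:wolff}
To each non-degenerate probability measure $G$ on $(0,\infty)$ and each $\psi\in\cS$ one can assign a point $g(G,\psi)\in\Cbar$ with the following properties.
\begin{itemize}
\item[1)] If $\psi\circ h_G$ has a fixed point in $\CC^+$, then that point is $g(G,\psi)$.
\item[2)] The map $(G,\psi)\mapsto g(G,\psi)$ is jointly continuous, for weak convergence in $G$.
\item[3)] If $\psi=\psi_\Lambda$ for a finite measure $\Lambda$ on $[0,\infty)$, then $\omega(G,\psi):=-1/g(G,\psi)$ is not an atom of $G$.
\end{itemize}
\end{lemma}

\begin{proof}
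If $\psi$ is a constant in $\RR\cup\{\infty\}$, let $g(G,\psi)$ be that constant. Otherwise $\varphi=\psi\circ h_G$ is a holomorphic self-map of $\CC^+$. For $y\in\CC^+$, the argument of $(1+ty)^2$ increases strictly within $(0,2\pi)$ as $t$ increases. Since $G$ is non-degenerate,
\[
|h_G'(y)|<\int\frac{t^2\,dG(t)}{|1+ty|^2}=\frac{|\Im h_G(y)|}{\Im y}.
\]
The Schwarz--Pick inequality for $\psi$ then gives $|\varphi'(y)|<\Im\varphi(y)/\Im y$. So $\varphi$ is not the identity.

For $g\in\Cbar$ and $y\in\CC^+$ put $Q_g(y)=\chi(y,g)^2(1+|y|^2)/\Im y$. This function is jointly continuous. Its sublevel sets are the hyperbolic discs centered at $g$, or the horodiscs at $g$ when $g$ is a boundary point. By the Schwarz--Pick and Wolff lemmas \citep[Chapters 4 and 5]{Sh93}, there is a point $g\in\Cbar$ such that
\begin{equation}\label{wolff}
Q_g(\varphi(y))\le Q_g(y)\qquad\text{for all }y\in\CC^+,
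\end{equation}
and every fixed point in $\CC^+$ has this property. The point is unique. Indeed, suppose there were two, and let $y$ lie on the geodesic between them. The two sublevel sets through $y$ meet only at $y$, so $\varphi(y)=y$. This would make $\varphi$ the identity. We define $g(G,\psi)$ by \eqref{wolff}, and 1) follows.

Let $(G_j,\psi_j)\to(G,\psi)$, and put $g_j=g(G_j,\psi_j)$. Then $h_{G_j}\to h_G$ pointwise, so $\varphi_j=\psi_j\circ h_{G_j}\to\psi\circ h_G$ pointwise. Along indices for which $\psi_j$ is a boundary constant there is nothing to prove, so assume there are none. If $\psi$ is not a boundary constant, every limit point of $(g_j)$ satisfies \eqref{wolff}, and hence $g_j\to g(G,\psi)$. If $\psi$ is a boundary constant, then \eqref{wolff} at $y=\ii$ gives
\[
\chi(\varphi_j(\ii),g_j)^2\le\frac{2\Im\varphi_j(\ii)}{1+|\varphi_j(\ii)|^2}\to0,
\]
and $g_j$ tends to that constant. This proves 2).

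In 3), if $\Lambda=0$ then $\omega(G,\psi)=\infty$. Otherwise let $g_\eta$ solve \eqref{addeq} at $\zeta=\ii\eta$, and put $\omega_\eta=-1/g_\eta$. By 1) and 2), $\omega_\eta\to\omega(G,\psi_\Lambda)$ as $\eta\downarrow0$. Since $tg_\eta/(1+tg_\eta)=t/(t-\omega_\eta)$, Lemma~\ref{lem:apriori} gives
\[
G(\{t\})\,t^2\le\Lambda([0,\infty))\,|t-\omega_\eta|^2\qquad\text{for all }t>0 .
\]
So $\omega_\eta$ stays away from each atom of $G$.
\end{proof}

By dominated convergence, $\psi_{\Lambda_{x+\ii\eta}}\to\psi_{\Lambda_x}$ as $\eta\downarrow0$. Likewise $x\mapsto\psi_{\Lambda_x}$ is continuous on $[0,\infty]$, with $\Lambda_0=c\delta_0$ and $\Lambda_\infty=0$. Therefore
\begin{equation}\label{omegaid}
\omega^{c,G,H}(x)=\omega(G,\psi_{\Lambda_x}),
\end{equation}
and the properties stated after \eqref{omega} hold.

\subsection{Proof of Theorem \ref{th2}}

Fix $x>0$ and $\eta>0$, and let $\Lambda=\Lambda_x$ and $\mu_\theta=\mu_{G_\theta,\Lambda}$. Let $g_{\theta,\eta}$ be the Stieltjes transform of $\mu_\theta$ at $\ii\eta$, and put $\omega_{\theta,\eta}=-1/g_{\theta,\eta}$. By uniqueness in \eqref{addeq}, the derivative bound of Lemma~\ref{lem:apriori} and the implicit function theorem, $g_{\theta,\eta}$ is $C^1$ in $\theta\in[0,1]$.

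Differentiate \eqref{potential} in $\theta$. By \eqref{dA}, only the explicit dependence of $\cA_{G_\theta}$ on $G_\theta$ contributes, so
\[
\frac d{d\theta}\int\Arg(\ii\eta-\lambda)\,\mu_\theta(d\lambda)=\int\Arg(1+tg_{\theta,\eta})\,d(G'-G)(t).
\]
For $\omega=-1/g\in\CC^+$ one has $\Arg(1+tg)=\pi\Pi_\omega((0,t))$, as is seen by differentiating in $t$. By Fubini's theorem the right side above equals $-\pi\cP(G'-G)(\omega_{\theta,\eta})$. Hence
\[
\frac1\pi\int\Arg(\ii\eta-\lambda)\,(\mu_0-\mu_1)(d\lambda)=\int_0^1\cP(G'-G)(\omega_{\theta,\eta})\,d\theta .
\]
Let $\eta\downarrow0$. By \eqref{mass}, the left side tends to $c(F^{c,G',H}(x)-F^{c,G,H}(x))$. For $0<\theta<1$ the measure $G_\theta$ is non-degenerate. By Lemma~\ref{lem:wolff} and \eqref{omegaid}, $\omega_{\theta,\eta}$ tends to $\omega^{c,G_\theta,H}(x)$, which is an atom of neither $G$ nor $G'$. So $\cP(G'-G)$ is continuous there, and bounded convergence gives \eqref{exact}.

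We turn to part 2). The statement depends only on the law of $G_n$. By Donsker's theorem in its almost sure form \citep[Theorem 3.1.1]{SW86}, we may assume that
\begin{equation}\label{coupling}
\|\sqrt n(G_n-G)-f\|_\infty\to0\quad\text{almost surely},\qquad f=\BB\circ G .
\end{equation}
Fix a sample point at which \eqref{coupling} holds and $\BB$ is continuous. Then $f$ is bounded, vanishes at $\pm\infty$, and is continuous except possibly at the atoms of $G$. Put
\[
\psi_{n,x}(h)=c_n\int\frac{dH_p(s)}{h-x/s},\qquad G_{n,\theta}=(1-\theta)G+\theta G_n .
\]
By \eqref{exact}, \eqref{omegaid} and \eqref{coupling}, uniformly in $x>0$,
\begin{equation}\label{Fn2}
\frac p{\sqrt n}\F_{n2}(x)=\int_0^1\cP f\big(\omega(G_{n,\theta},\psi_{n,x})\big)\,d\theta+o(1).
\end{equation}
We claim that
\begin{equation}\label{unif}
\sup_{x>0}\ \sup_{0\le\theta<1}\big|\cP f\big(\omega(G_{n,\theta},\psi_{n,x})\big)-\cP f\big(\omega(G,\psi_{n,x})\big)\big|\to0 .
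\end{equation}
Take any sequences $(x_n)$ and $(\theta_n)$. Then $G_{n,\theta_n}\to G$. Every subsequence has a further subsequence along which $\psi_{n,x_n}$ converges to some $\psi\in\cS$. By Lemma~\ref{lem:wolff}, both points in \eqref{unif} then tend to $\omega(G,\psi)$. It remains to check that this point is not an atom of $G$, for then $\cP f$ is continuous there.

This is trivial if $G$ is continuous. If $c_n$ is bounded, the measures that define $\psi_{n,x_n}$ have bounded masses, so they have a vague limit point $\Lambda$ on $[0,\infty)$. As $a\mapsto1/(h-a)$ vanishes at infinity, $\psi=\psi_\Lambda$, and part 3) of Lemma~\ref{lem:wolff} applies. This proves \eqref{unif}. Together with \eqref{Fn2} it gives
\begin{equation}\label{Fn2b}
\sup_{x>0}\Big|\frac p{\sqrt n}\F_{n2}(x)-\cP f(\omega_n(x))\Big|\to0 .
\end{equation}
One more use of \eqref{coupling} completes the proof. \qed

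\subsection{Proof of Theorem \ref{th3}}

Part 1) follows from \eqref{decomp} and Theorems~\ref{th1} and \ref{th2}. For its last sentence, use part 1) of Theorem~\ref{th1} conditionally on the $w_i$, and note that $\ell\le\log(1+n)$.

For part 2), keep the construction \eqref{coupling}. Let $x_n\to x_*\in[0,\infty]$. For fixed $h\in\CC^-$, the functions $s\mapsto1/(h-x_n/s)$ are bounded by $1/|\Im h|$ and converge uniformly on compact subsets of $(0,\infty)$. By Assumption (d), the sequence $(H_p)$ is tight on $(0,\infty)$ and converges to $H$. Hence $\psi_{n,x_n}\to\psi_{\Lambda_{x_*}}$.

By Lemma~\ref{lem:wolff}, both $\omega_n(x_n)$ and $\omega(x_n)$ tend to $\omega(x_*)$, which is a continuity point of $\cP f$. Since $[0,\infty]$ is compact, it follows that $\cP f\circ\omega$ is continuous on $[0,\infty]$ and that
\[
\sup_{x>0}|\cP f(\omega_n(x))-\cP f(\omega(x))|\to0 .
\]
With \eqref{Fn2b} and $c_n\to c$, this shows that $\sqrt n\,\F_{n2}\to\XX$ uniformly, almost surely in this construction. Thus $\sqrt n\,\F_{n2}\xrightarrow{D}\XX$. By Theorem~\ref{th1}, $\sqrt n\,\|\F_{n1}\|_\infty\to0$ in probability, and Slutsky's lemma gives the convergence of $\sqrt n\,\F_n$.

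The process $\XX$ is linear in $\BB$, so it is centered Gaussian. Formula \eqref{cov} follows by integrating
\[
\Cov\big(\BB(G(s)),\BB(G(t))\big)=\Cov\big(1_{\{s<w^2\}},1_{\{t<w^2\}}\big)
\]
against $\Pi_{\omega(x)}(ds)\,\Pi_{\omega(y)}(dt)$ over $(0,\infty)^2$. \qed

\subsection{Proof of Theorem \ref{th4}}

Sufficiency is contained in Theorem~\ref{th3}. For necessity, let $x_0=b^2(1+\sup_n\sqrt{c_n})^2$. Comparison with the Mar\v cenko--Pastur law shows that $F^{c_n,G,H_p}(x_0)=1$. Hence $p\,\F_n(x_0)=-N(x_0)\le0$, where $N(x_0)$ is the number of eigenvalues above $x_0$. A non-positive centered normal variable is zero. So convergence to a centered Gaussian process implies
\begin{equation}\label{few}
N(x_0)=o_P(\sqrt n).
\end{equation}

Suppose that \eqref{tail} fails, and put $\rho=1+\sqrt{x_0}/a$. There are $t_j\to\infty$ along which $t_j^3P(|z_{11}|>t_j)$ is bounded away from zero. Along $n=\lfloor t_j^2/\rho^2\rfloor$ we then have, for some $\ep>0$,
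\[
\pi_n:=P(|z_{11}|>\rho\sqrt n)\ge\ep n^{-3/2}.
\]
Mark each entry of $Z$ that exceeds $\rho\sqrt n$ in modulus, independently with probability $\ep n^{-3/2}/\pi_n$. The marks are i.i.d.\ Bernoulli variables with mean $\ep n^{-3/2}$. The expected number of pairs of marks in a common row or column is at most $np(n+p)\ep^2n^{-3}=O(1)$. So the number $k$ of marks that are alone in their row and in their column satisfies $k/\sqrt n\to c\ep$ in probability.

After a permutation, the rows and columns of these marks define a $k\times k$ submatrix $D+U$ of $Z$. Here $D$ is diagonal with entries larger than $\rho\sqrt n$ in modulus, while $U$ has zero diagonal and unmarked entries elsewhere. Given the marks, an unmarked entry has second moment at most $(1-\ep n^{-3/2})^{-1}$. Hence $\|U\|_F^2=O_P(n)$, and only $O_P(1)$ singular values of $U$ exceed $\sqrt n$.

It follows that $D+U$, and therefore $Z$, has at least $k-O_P(1)$ singular values above $(\rho-1)\sqrt n$. Since $w_i^2\ge a$ and $\T_p^2\ge aI_p$, the matrix $B_n$ has at least $k-O_P(1)$ eigenvalues above $a^2(\rho-1)^2=x_0$. This contradicts \eqref{few}. \qed

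\subsection{Proofs of Propositions \ref{prop:bv} and \ref{prop:ks}}

The signed measure $\F_n$ has total mass zero, so Fubini's theorem gives
\[
\int f\,d\F_n=-\int_{(0,\infty)}\F_n(x-)\,df(x),\qquad f\in\mathcal V .
\]
The right side defines a linear map of norm at most $1$ from bounded c\`adl\`ag functions to $\ell^\infty(\mathcal V)$. Proposition~\ref{prop:bv} follows from Theorem~\ref{th3}, the continuous mapping theorem and \eqref{cov}.

Under the null hypothesis, \eqref{linear} gives ${\rm KS}_n\le\sqrt n\|G_n-G\|_\infty+o_P(1)$. The first term converges in distribution to $\|\BB\circ G\|_\infty\le\|\BB\|_\infty$. Together with part 2) of Theorem~\ref{th3}, this proves part 1) of Proposition~\ref{prop:ks}. Under the alternative, the same bound gives $pn^{-1/2}\|F_n-F^{c_n,G',H_p'}\|_\infty=O_P(1)$, and part 2) follows from the triangle inequality. \qed

\end{document}
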